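# LIMITS OF THE LINEAR REALIZATION OF THE APPROXIMATION ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal H$ be a Hilbert space densely imbedded in a Banach space $B$. Every element of the unit ball of the interpolation space $(B,\mathcal H)_{\theta,\infty}$ lies within $R^{-\theta/(1-\theta)}$ of the ball of $\mathcal H$ with radius $R$. Smale and Zhou gave conditions under which linear operators realize this rate. We determine what linear operators can guarantee without such conditions.

Let $B=L^p([0,1]^n)$, $1\le p\le\infty$, and let $\mathcal H$ be a reproducing kernel Hilbert space contained in the Sobolev space $H^s$, $s>n/2$. In the worst case over such kernels, the best linear rate has the exact exponent $(\theta-\kappa)_+/(1-\theta)$, where $\kappa$ is explicit and vanishes only for $p=2$. For $\theta<\kappa$ the linear rate can be arbitrarily slow. A single kernel gives the lower bounds for all $p$ and $\theta$. We also show that a separable Banach space admits linear realization for every $\mathcal H$ only if it is isomorphic to a Hilbert space. Finally, for a suitable kernel, all linear kernel machines of at most exponential norm learn more slowly in the uniform norm than a nonlinear one.

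*Keywords*: Learning theory; approximation error; linear realization; interpolation space; reproducing kernel Hilbert space; approximation property.

## 1. Introduction

The work of Smale and Zhou [16] on the approximation error leads to the following problem.

Let $(B,\|\cdot\|)$ be a real Banach space and $\mathcal H$ be a Hilbert space, dense in $B$, with $\|b\|\le\|b\|_{\mathcal H}$. For $0<\theta<1$ put

$$\mathcal K(a,t):=\inf_{b\in\mathcal H}\{\|a-b\|+t\|b\|_{\mathcal H}\},\qquad \|a\|_\theta:=\sup_{t>0}t^{-\theta}\mathcal K(a,t).$$

The elements with $\|a\|_\theta<\infty$ form the interpolation space $B_\theta=(B,\mathcal H)_{\theta,\infty}$. By [2] or [16, Theorem 3.1],

$$I(a,R):=\inf_{\|b\|_{\mathcal H}\le R}\|a-b\|\le R^{-\frac{\theta}{1-\theta}}\qquad\text{if }\|a\|_\theta\le1. \tag{1.1}$$

Define the **linear approximation error** $I^{\rm lin}_\theta(R)$ as the infimum of those $\varepsilon$ for which some linear operator $L:B_\theta\to\mathcal H$ satisfies

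$$\|La\|_{\mathcal H}\le R\|a\|_\theta,\qquad \|a-La\|\le\varepsilon\|a\|_\theta,\qquad a\in B_\theta. \tag{1.2}$$

How much of the rate (1.1) is retained by $I_\theta^{\rm lin}(R)$?

In [16, Sec. 4], linear realization is obtained by orthogonal projections in a Hilbert space, and in general by any bounded sequence of operators satisfying Jackson and Bernstein inequalities. The next example shows what can happen otherwise.

**Proposition 1.1.** *There is a Mercer kernel on $[0,1]$ whose reproducing kernel Hilbert space is contained in $H^1$ and dense in $B=C[0,1]$, such that for large $R$,*

$$cR^{-1/2}\le I^{\rm lin}_{2/3}(R)\le CR^{-1/2},\qquad I^{\rm lin}_{1/3}(R)\ge \frac{c}{\ln\ln R}.$$

*The corresponding rates in* (1.1) *are $R^{-2}$ and $R^{-1/2}$.*

To state the general result, let $X=[0,1]^n$ and $s>n/2$. We read $L^\infty(X)$ as $C(X)$, and scale the Sobolev norm so that $\|f\|_\infty\le\|f\|_{H^s}$. A Mercer kernel $K$ on $X$ has **order $s$** if its space $\mathcal H_K$ is dense in $C(X)$ and $\|f\|_{H^s}\le\|f\|_K$ on $\mathcal H_K$. For $1\le p\le\infty$ set

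$$\beta:=\frac sn,\qquad \mu:=\Big(\frac1p-\frac12\Big)_+,\qquad \nu:=\Big(\frac12-\frac1p\Big)_+,\qquad \kappa:=\frac{\mu+\nu}{\beta+\mu}.$$

Thus $\kappa=n/(2s)$ for $p=\infty$, and $\kappa=n/(2s+n)$ for $p=1$. Throughout, $\eta$ is an arbitrary positive function on $(0,\infty)$ that decreases to zero.

**Theorem 1.1.** *Let $s>n/2$, $B=L^p(X)$ and $\mathcal H=\mathcal H_K$.*

(a) *For every kernel of order $s$, every $1\le p\le\infty$ and $\kappa<\theta<1$,*

$$I_\theta^{\rm lin}(R)\le CR^{-\frac{\theta-\kappa}{1-\theta}},\qquad R\ge1.$$

(b) *Given $\eta$, there is a kernel of order $s$ such that for every $1\le p\le\infty$, every $0<\theta<1$ and all sufficiently large $R$,*

$$I_\theta^{\rm lin}(R)\ge\begin{cases}R^{-\frac{\theta-\kappa}{1-\theta}}(\ln R)^{-A},&\text{if }\theta\ge\kappa,\\[2pt] \eta(R),&\text{if }\theta<\kappa.\end{cases}$$

(c) *There is a kernel of order $s$ such that for every $2\le p\le\infty$, every $\kappa<\theta<1$ and all sufficiently large $R$,*

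$$I_\theta^{\rm lin}(R)\ge cR^{-\frac{\theta-\kappa}{1-\theta}}.$$

*The positive constants $c,C,A$ depend only on $n,s,p,\theta$.*

So the worst-case exponent is known for all $p$ and $\theta$. We do not decide whether a logarithm is needed in (b). The special role of $p=2$ reflects a general fact.

**Theorem 1.2.** *Let $B$ be a separable Banach space. If $B$ is isomorphic to a Hilbert space, then $I^{\rm lin}_\theta(R)=O(R^{-\theta/(1-\theta)})$ for every $\mathcal H$ and $\theta$. Otherwise, given $\eta$, there is a dense, compactly imbedded Hilbert space $\mathcal H$ such that for every $0<\theta<1$ we have $I^{\rm lin}_\theta(R)\ge\eta(R)$ for all sufficiently large $R$.*

Linear approximation of one class by another is a classical subject related to Stechkin's problem; see Arestov [1]. Couples whose $K$-functional is attained, up to constants, by linear operators are Peetre's quasi-linearizable couples [18, Sec. 1.8.4]. Condition (1.2) asks for less, since $L$ may depend on $\theta$ and need not be bounded on $B$. A characterization of Hilbert spaces by linear selections in complex interpolation appears in [19, Sec. D].

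For $p\ge2$, Theorem 1.1(a) is essentially the known imbedding argument for ridge regression; compare Fischer and Steinwart [9]. It is also known that a uniform approximation error can be amplified by the square root of a dimension [12]. The closest lower bound that we know is due to Maran and Szepesvári [14]. They construct kernels, diagonal in the Fourier basis, for which the Lebesgue constant of the ridge operator reaches the square root of the effective dimension. Our lower bounds concern every linear operator and every $p$. Periodic convolution kernels cannot yield them when $p\ne2$, as we show in Sec. 6.

The proof compares traces on consecutive finite-dimensional spaces. This method comes from the work of Enflo [8] and Davie [5] on the approximation property. For $p>2$, Davie's random construction gains the factor $N^{-|1/2-1/p|}$ in dimension $N$, up to a logarithm. For $p<2$, the construction of Szankowski [17], as presented in [13, Sec. 1.g], gains only a fraction of this exponent. Our main new ingredient is an explicit construction that gains the full exponent on both sides of $p=2$.

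Section 2 gives the consequence for learning. In Sec. 3 we prove the upper bounds and Theorem 1.2. The kernels are constructed in Sec. 4, and the lower bounds are proved in Sec. 5. Section 6 treats convolution kernels.

## 2. Consequences for Learning Theory

Let $B=C(X)$ and let $K$ have order $s$. Draw $x_1,\dots,x_m$ independently and uniformly from $X$, and let $y_i=f_\rho(x_i)\pm1$ with independent fair signs. We assume $\|f_\rho\|_\theta\le1$, which implies $\|f_\rho\|_\infty\le1$.

By a **kernel machine** we mean a measurable rule that assigns to $\mathbf z=(x_i,y_i)_{i=1}^m$ a function $f_{\mathbf z}\in\mathcal H_K$, with $\mathbb E\|f_{\mathbf z}\|_K\le e^m$ for every such $f_\rho$. Its **risk** is

$$\sup_{\|f_\rho\|_\theta\le1}\big(\mathbb E\|f_{\mathbf z}-f_\rho\|_\infty^2\big)^{1/2}.$$

The machine is **linear** if $f_{\mathbf z}=\sum_iy_ig_i$, where the $g_i\in\mathcal H_K$ depend only on $x_1,\dots,x_m$. Kernel ridge regression with a parameter $\lambda\ge4e^{-2m}$, chosen independently of the labels, is an example.

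**Theorem 2.1.** *Let $s>n/2$ and $0<\theta<1$. Put $s_1=\theta(s-n/2)$ and $s_2=\theta s-n/2$.*

(a) *For every kernel of order $s$ and every $m\ge2$, some kernel machine has risk at most $C(\ln m/m)^{s_1/(2s_1+n)}$.*

(b) *There is a kernel of order $s$, independent of $\theta$, such that for large $m$ every linear kernel machine has risk at least $c\,m^{-s_2/(2s_2+n)}$ if $s_2>0$, and at least $c/\ln m$ if $s_2\le0$.*

Since $s_2<s_1$, the two rates differ by a power of $m$ for every $\theta$. The cause differs from the familiar weakness of linear estimators on Besov classes [6]. Here a linear estimator with values outside $\mathcal H_K$ attains the rate in (a). The loss occurs when linearity and the hypothesis space are imposed together.

Let $\Pi_M$ be the $L^2$-orthogonal projection onto the piecewise polynomials of degree at most $s$ on the partition of $X$ into $M^n$ equal cubes. Scaling and the Bramble–Hilbert lemma [7] give

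$$\|\Pi_Mf\|_{q_2}\le CM^{n(1/q_1-1/q_2)}\|f\|_{q_1},\qquad 1\le q_1\le q_2\le\infty, \tag{2.1}$$

$$\|f-\Pi_Mf\|_q\le CM^{-s+n(1/2-1/q)}\|f\|_{H^s},\qquad 2\le q\le\infty. \tag{2.2}$$

**Proof of Theorem 2.1(a).** By (2.1) and (2.2),

$$\|f_\rho-\Pi_Mf_\rho\|_\infty\le C\mathcal K(f_\rho,M^{n/2-s})\le CM^{-s_1}.$$

Take $M=\lceil(m/\ln m)^{1/(2s_1+n)}\rceil$ and $\tilde f=\frac1m\sum_iy_i\Pi_M(\cdot,x_i)$, where $\Pi_M(\cdot,\cdot)$ is the kernel of the projection. Then $\mathbb E\tilde f=\Pi_Mf_\rho$.

Expand $\tilde f$ on each small cube in Legendre polynomials with uniform norm one. Each of the $O(M^n)$ coefficients is a mean of $m$ independent variables whose absolute values and variances are at most $CM^n$. Bernstein's inequality and a union bound yield

$$\mathbb E\|\tilde f-\Pi_Mf_\rho\|_\infty^2\le CM^n\ln m/m.$$

The ball of $\mathcal H_K$ with radius $e^m$ contains a finite $1/m$-net for the uniform norm. Let $f_{\mathbf z}$ be a point of this net closest to $\tilde f$. Then

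$$\|f_{\mathbf z}-f_\rho\|_\infty\le2\|\tilde f-f_\rho\|_\infty+I(f_\rho,e^m)+1/m,$$

and (1.1) finishes the proof. □

Part (b) is proved at the end of Sec. 5.

## 3. Linear Realization in Banach Spaces

We shall often use the inequality

$$\|b\|_\theta\le\|b\|^{1-\theta}\|b\|_{\mathcal H}^\theta\le\|b\|_{\mathcal H},\qquad b\in\mathcal H, \tag{3.1}$$

which follows from $\mathcal K(b,t)\le\min\{\|b\|,t\|b\|_{\mathcal H}\}$. The upper bounds in this section come from regularized least squares in an auxiliary seminorm.

**Lemma 3.1.** *Let $t>0$, and let $|\cdot|$ be a Hilbertian seminorm on $B$ with $|a|\le\|a\|$. If*

$$\|b\|\le\Lambda\big(|b|^2+t^2\|b\|_{\mathcal H}^2\big)^{1/2},\qquad b\in\mathcal H,$$

*then $I_\theta^{\rm lin}(t^{\theta-1})\le(1+\Lambda)t^\theta$.*

**Proof.** Let $La$ minimize $|a-g|^2+t^2\|g\|_{\mathcal H}^2$ over $g\in\mathcal H$. Then $L$ is linear, and for every $b\in\mathcal H$,

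$$|a-La|^2+t^2\|La\|_{\mathcal H}^2+|b-La|^2+t^2\|b-La\|_{\mathcal H}^2=|a-b|^2+t^2\|b\|_{\mathcal H}^2.$$

The right side is at most $(\|a-b\|+t\|b\|_{\mathcal H})^2$. Use $\|a-La\|\le\|a-b\|+\|b-La\|$ and take the infimum over $b$. This gives $t\|La\|_{\mathcal H}\le\mathcal K(a,t)$ and $\|a-La\|\le(1+\Lambda)\mathcal K(a,t)$. □

**Proof of Theorem 1.1(a).** Put $t=R^{-1/(1-\theta)}$ and $M=\lceil t^{-1/(s+n\mu)}\rceil$. By (2.1), the seminorm $|f|=cM^{-n\mu}\|\Pi_Mf\|_2$ is dominated by $\|f\|_p$ for a suitable $c>0$. For $b\in\mathcal H_K$, (2.1) and (2.2) give

$$\|b\|_p\le CM^{n\nu}\big(\|\Pi_Mb\|_2+M^{-s}\|b\|_K\big)\le CM^{n(\mu+\nu)}\big(|b|+t\|b\|_K\big).$$

Lemma 3.1 applies with $\Lambda=Ct^{-\kappa}$. □

**Proof of Theorem 1.2.** If $B$ has an equivalent Hilbert norm, Lemma 3.1 applies with $\Lambda$ independent of $t$.

Suppose that it has none. Take finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ with dense union. Let $d_j$ be the least number for which some Euclidean norm on $E_j$ satisfies $\|x\|\le|x|_j\le d_j\|x\|$. If the non-decreasing sequence $d_j$ were bounded, a diagonal limit of these norms would give an equivalent Hilbert norm on $B$. Hence $d_j\to\infty$. Choose $1\le R_j\uparrow\infty$ with $\eta(R_j)\le2^{-j-2}$. Passing to a subsequence of the spaces, assume $d_j\ge(2^{j+2}R_{j+1})^j$.

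Map the Hilbert sum of the spaces $(E_j,|\cdot|_j)$ into $B$ by $(x_j)\mapsto\sum_j2^{-j}x_j$. This is a compact contraction with dense range. Let $\mathcal H$ be its range, with the quotient norm. For $x\in E_j$ we have $\|x\|_{\mathcal H}\le2^j|x|_j$, so by (3.1),

$$\|x\|_\theta\le2^j\min\{|x|_j,\ d_j^\theta\|x\|\}.$$

If $L$ satisfies (1.2), then for $x\in E_j$,

$$\|x\|\le2^j\varepsilon|x|_j+\|Lx\|_{\mathcal H}\le2^j(\varepsilon d_j+Rd_j^\theta)\|x\|.$$

Since $L$ is linear, the middle expression is within a factor $\sqrt2$ of a Euclidean norm. The minimality of $d_j$ gives $d_j\le2^{j+1}(\varepsilon d_j+Rd_j^\theta)$. For $j\ge1/(1-\theta)$ and $R_j\le R\le R_{j+1}$ we conclude that

$$\varepsilon\ge2^{-j-1}-R_{j+1}d_j^{-1/j}\ge2^{-j-2}\ge\eta(R).\qquad\square$$

In an arbitrary Banach space the loss is controlled by the Gelfand widths

$$c_N:=\inf_{\mathcal H_0}\ \sup\{\|b\|:\ b\in\mathcal H_0,\ \|b\|_{\mathcal H}\le1\},$$

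where $\mathcal H_0$ runs over the closed subspaces of $\mathcal H$ of codimension at most $N$. The proof uses the determinant argument of Kiefer and Wolfowitz [10]. See [4] for its regularized form and [11] for its use in uniform approximation.

**Theorem 3.1.** *Suppose $c_N\to0$. Then for all $N\ge1$ and $R>0$,*

$$I_\theta^{\rm lin}(R)\le\Big(1+\sqrt{N+c_N^2R^{2/(1-\theta)}}\Big)R^{-\frac\theta{1-\theta}}.$$

*In particular, let $r>0$ and $\kappa_r:=1/(2r+1)<\theta<1$. If $c_N=O(N^{-r})$, then $I_\theta^{\rm lin}(R)=O(R^{-(\theta-\kappa_r)/(1-\theta)})$. This order cannot be improved for the class of all such couples.*

**Proof.** Let $t=R^{-1/(1-\theta)}$, and let $\Omega$ be the unit ball of $B^*$ with the weak$^*$ topology. Let $v_\phi\in\mathcal H$ represent the restriction of $\phi\in\Omega$ to $\mathcal H$. The imbedding is compact, so $\phi\mapsto v_\phi$ is norm continuous. As $\lambda$ runs over the Radon probability measures on $\Omega$, the operators $\Sigma=\int v_\phi\otimes v_\phi\,d\lambda(\phi)$ form a compact convex set in the trace norm.

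Choose $\lambda$ to maximize $\ln\det(\mathrm{Id}+t^{-2}\Sigma)$. Differentiation in the direction $v_\phi\otimes v_\phi-\Sigma$ gives

$$\langle(\Sigma+t^2)^{-1}v_\phi,v_\phi\rangle\le\operatorname{tr}\,\Sigma(\Sigma+t^2)^{-1}\le N+c_N^2t^{-2}.$$

For the last inequality, bound $\Sigma(\Sigma+t^2)^{-1}$ by $\mathrm{Id}$ on $\mathcal H_0^\perp$ and by $t^{-2}\Sigma$ on $\mathcal H_0$, and take the infimum over $\mathcal H_0$. Put $|a|^2=\int\phi(a)^2d\lambda(\phi)$. The Cauchy–Schwarz inequality yields

$$\phi(b)^2\le(N+c_N^2t^{-2})(|b|^2+t^2\|b\|_{\mathcal H}^2),\qquad \phi\in\Omega,\ b\in\mathcal H.$$

Lemma 3.1 now gives the first assertion, and $N=\lceil t^{-2\kappa_r}\rceil$ gives the second.

For sharpness, take $B=C(X)$ and $s=n(r+1/2)$ in Theorem 1.1(c). Then $\kappa=\kappa_r$, and (2.2) shows that $c_N=O(N^{-r})$. □

**Remark 3.1.** If $c_N\le Ce^{-cN^{1/n}}$, as for the Gaussian kernel on $X$ with $B=L^p(X)$, Theorem 3.1 bounds the loss relative to (1.1) by a factor $O((\ln R)^{n/2})$.

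## 4. Construction of the Kernels

The wavelet coefficients of a function will encode a sequence of vectors twice, on two "sides", and the norm will force the two encodings nearly to agree. We can then test an operator on one side and read the result on the other, where the coordinates are unbiased with respect to those of the test function.

Fix a non-decreasing unbounded sequence $w_k\ge1$. Let either $T_k=1$ for all $k$, or $T_k=k$ for all $k$. In this section and the next, $U\lesssim V$ means $U\le CT_k^AV$, with $C,A$ depending only on $n,s,p,\theta$.

**Bases.** The space $\mathbb R^{16}$ has nine mutually unbiased orthonormal bases [3]. This means that $|\langle\zeta,\zeta'\rangle|=1/4$ for vectors from different bases. Fix eight of them, $M_0,\dots,M_7$. A *word* is a sequence $\omega=(\omega_1,\omega_2,\dots)$ of letters from $\{0,\dots,7\}$.

For $k\ge1$ let $Y_k=(\mathbb R^2)^{\otimes k}$, with Euclidean norm $|\cdot|$ and with $Y_{k+1}=\mathbb R^2\otimes Y_k$. Grouping factors from the right, write $Y_k=\mathbb R^{2^{k-4d}}\otimes(\mathbb R^{16})^{\otimes d}$ with $d=\lfloor k/4\rfloor$. Let $\mathcal B_k(\omega)$ be the orthonormal basis of all products

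$$\zeta\otimes\zeta_d\otimes\cdots\otimes\zeta_1,$$

where $\zeta$ is a standard unit vector and $\zeta_j\in M_{\omega_j}$.

Identify $Y_k\oplus Y_{k+1}$ with $(\mathbb R\oplus\mathbb R^2)\otimes Y_k=\mathbb R^3\otimes Y_k$. Choose an orthonormal basis $\xi_1,\xi_2,\xi_3$ of $\mathbb R^3$ whose vectors all have first coordinate $1/\sqrt3$. Put

$$\Gamma=\operatorname{diag}(1,0,0),\qquad\Delta=\operatorname{diag}(-1,\tfrac12,\tfrac12).$$

Then

$$\langle\Delta\xi_i,\xi_i\rangle=0,\qquad i=1,2,3. \tag{4.1}$$

Set $c(k,i)=1+i$ for even $k$, and $c(k,i)=4+i$ for odd $k$. The six letters belonging to two consecutive values of $k$ are distinct, and none equals $0$ or $1$.

**Blocks.** For each level $k\ge1$ and each side $\sigma\in\{0,1\}$ we introduce indices $u$, called blocks. Each has a word $\omega(u)$ and an isometry $Q_u:Y_k\to Y_k\oplus Y_{k+1}$.

- The *root* $u=(k,\sigma)$ has all letters equal to $\sigma$, and $Q_uv=v\in Y_k$.
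- The block $u=(k,\sigma,i,t)$, for $1\le i\le3$ and integer $0\le t\le T_k$, has $Q_uv=\xi_i\otimes v$. If $t<T_k$, the first $t$ letters of its word are $c(k,i)$ and the others are $\sigma$. If $t=T_k$, all its letters are $c(k,i)$.

There are at most $14T_k$ blocks of level $k$.

**Wavelets.** Take a compactly supported orthonormal tensor product wavelet system of smoothness greater than $s$. Let $g=\sum a_\lambda\psi_\lambda$ be a combination of wavelets of one scale $j\ge0$, all supported in $X$. The following estimates are standard [15], the first for $1\le q\le\infty$:

$$\|g\|_q\le C2^{nj(1/2-1/q)}\|a\|_{\ell^q}, \tag{4.2}$$

$$\|g\|_{H^s}\le C2^{js}\|a\|_{\ell^2},\qquad\Big|\int_Xfg\Big|\le C2^{-js}\|a\|_{\ell^2}\|f\|_{H^s}. \tag{4.3}$$

Let $j(k)$ be the least scale with at least $28T_k2^k$ wavelets supported in $X$. Then $2^{nj(k)}\asymp T_k2^k$. For every block $u$ of level $k$, assign one such wavelet to each vector of $\mathcal B_k(\omega(u))$, never using a wavelet twice. This is possible because levels $1,\dots,k$ together need at most $28T_k2^k$ wavelets. We obtain isometries $\Psi_u:Y_k\to L^2(X)$ with mutually orthogonal ranges.

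**The space.** For $\sigma=0,1$ define

$$\pi_\sigma f:=\sum_{u\text{ on side }\sigma}Q_u\Psi_u^*f\in\prod_{k\ge1}Y_k.$$

The component $(\pi_\sigma f)_k$ involves only blocks of levels $k-1$ and $k$. With $W_k=2^{(\beta+1)k}w_k$, set

$$\|f\|_K^2:=\|f\|_{H^s}^2+\sum_{k\ge1}W_k^2\,|(\pi_0f-\pi_1f)_k|^2. \tag{4.4}$$

**Lemma 4.1.** *The functions with finite norm* (4.4) *form the reproducing kernel Hilbert space of a Mercer kernel of order $s$.*

**Proof.** Each term of the series is continuous on $H^s$, so the space is complete by Fatou's lemma. It imbeds in a Hölder space, hence it has a continuous reproducing kernel.

A finite combination of scaling functions of scale $j$, restricted to $X$, is orthogonal to every chosen wavelet of scale at least $j$. Its norm (4.4) is therefore finite. These functions are dense in $C(X)$. Density also makes the kernel strictly positive definite. □

From now on let $k\ge2$ and $l=\lfloor(k-1)/4\rfloor$. Call a map $V:Y_k\to Y_{k'}$, $|k'-k|\le1$, *simple* if $V=V'\otimes\mathrm{Id}_{Y_{k-1}}$ with $\|V'\|\le1$.

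**Lemma 4.2.** *Let $V:Y_k\to Y_{k'}$ be simple and $u$ be a block of level $k'$. Suppose that the words $\omega$ and $\omega(u)$ differ in exactly $h$ of the first $l$ places. Then for $v\in\mathcal B_k(\omega)$ and $1\le q\le\infty$,*

$$\|\Psi_uVv\|_q\lesssim16^{(l-h)(1/2-1/q)}.$$

**Proof.** We have $Vv=\zeta\otimes\zeta_l\otimes\cdots\otimes\zeta_1$, where $\zeta_j\in M_{\omega_j}$, $|\zeta|\le1$, and $\zeta$ lies in a space of dimension $2^{k'-4l}\le32$. So in the basis $\mathcal B_{k'}(\omega(u))$ this vector has at most $32\cdot16^h$ nonzero coordinates, each of modulus at most $4^{-h}$. Apply (4.2), noting that $2^{nj(k')}\asymp T_k16^l$. □

**Test functions.** Let $\iota_\sigma$ be the linear map on the algebraic sum $\bigoplus_kY_k$ that equals $\Psi_{(k,\sigma)}$ on $Y_k$, and put $\iota=\iota_0+\iota_1$. Then $\pi_0\iota=\pi_1\iota=\mathrm{Id}$. The *edges of type $(k,i)$* are the following linear maps from $Y_k$ to functions on $X$:

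$$\begin{aligned}
e_{\sigma,0}v&=\iota_\sigma(\xi_i\otimes v)-\Psi_{(k,\sigma,i,0)}v,\\
e_{\sigma,t}v&=\Psi_{(k,\sigma,i,t-1)}v-\Psi_{(k,\sigma,i,t)}v,\qquad1\le t\le T_k,\\
e_*v&=\Psi_{(k,0,i,T_k)}v+\Psi_{(k,1,i,T_k)}v.
\end{aligned}$$

Their sum telescopes:

$$\sum_eev=\iota(\xi_i\otimes v). \tag{4.5}$$

Moreover $\pi_0ev=\pi_1ev$, since both equal $\xi_i\otimes v$ for $e=e_*$ and both vanish otherwise. Thus by (4.3) and (4.4),

$$\|ev\|_K=\|ev\|_{H^s}\lesssim2^{\beta k}|v|. \tag{4.6}$$

Assign $e_{\sigma,t}$ to side $\sigma$ and $e_*$ to side $0$. The blocks occurring in an edge of side $\sigma$ have words made only of the letters $\sigma$ and $c(k,i)$.

For fixed $(k,i)$, a block $u$ and $D\in\{\Gamma,\Delta\}$, put

$$g_u^Dv:=\Psi_uQ_u^*(D\xi_i\otimes v),\qquad v\in Y_k.$$

Here $Q_u^*$ is the adjoint of $Q_u$ as a map into $\bigoplus_kY_k$. The function $g^D_uv$ vanishes unless $u$ has level $k-1$, $k$ or $k+1$.

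In those cases $v\mapsto Q_u^*(D\xi_i\otimes v)$ is simple. Indeed, according to the level of $u$, it pairs the first factor of $v$ with a fixed vector of $\mathbb R^2$, multiplies $v$ by a scalar, or tensors $v$ with a fixed vector of $\mathbb R^2$. Likewise, each edge is a sum of at most three maps $\Psi_{u'}V$ with $V$ simple.

**Lemma 4.3.** *Assume that $p\ge2$ or that $T_k=k$, and let $1/p+1/p'=1$. Let $e$ be an edge of type $(k,i)$, and let $u$ be a block of level $k-1$, $k$ or $k+1$ on the opposite side. Then $Y_k$ has an orthonormal basis all of whose vectors $v$ satisfy*

$$\|ev\|_p\lesssim2^{-\mu k},\qquad\|g_u^\Delta v\|_{p'}\lesssim2^{-\nu k}.$$

**Proof.** Let $e$ have side $\sigma$. Suppose first that $u$ is not of the form $(k,1-\sigma,i,t)$. Then $\omega(u)$ contains neither $\sigma$ nor $c(k,i)$. So it differs in every place from the word of every block in $e$.

If $p\ge2$, take the basis $\mathcal B_k(\omega(u))$. Lemma 4.2 applies with $h=l$ to the blocks of $e$ and with $h=0$ to $u$. It gives $\|ev\|_p\lesssim1$ and $\|g_u^\Delta v\|_{p'}\lesssim2^{-\nu k}$.

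If $p<2$, take $\mathcal B_k(\omega)$, where $\omega$ is the word of one block in $e$. Since $T_k=k$, any two words in $e$ differ in at most one of the first $l$ places. Lemma 4.2 applies with $h\le1$ to the blocks of $e$ and with $h=l$ to $u$. It gives $\|ev\|_p\lesssim2^{-\mu k}$ and $\|g_u^\Delta v\|_{p'}\lesssim1$.

Finally, if $u=(k,1-\sigma,i,t)$, then $g_u^\Delta=0$ by (4.1). The basis already found for the root $(k,1-\sigma)$ will do. □

## 5. Lower Bounds for Linear Operators

Let $K$ be the kernel of Sec. 4 and $B=L^p(X)$. For a linear map $S:\mathcal H_K\to\mathcal H_K$ define the normalized traces

$$\tau_k(S):=2^{-k}\sum_v\langle\pi_0S\iota v,v\rangle,$$

where $v$ runs over an orthonormal basis of $Y_k$. Note that $\tau_k(\mathrm{Id})=1$.

For an accurate operator $L$, the traces start near one and change slowly. The bound on $\|La\|_K$ forces them to end near zero. The next lemma makes this precise, with $\alpha:=\beta+\mu$.

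**Lemma 5.1.** *Assume that $p\ge2$ or that $T_k=k$. If $L$ satisfies* (1.2), *then for $k\ge2$,*

$$|1-\tau_k(L)|\lesssim\varepsilon\,2^{(\beta+1/2)k}, \tag{5.1}$$

$$|\tau_{k+1}(L)-\tau_k(L)|\lesssim\varepsilon\,2^{\alpha(\theta-\kappa)k}+2^{-k}R/w_k, \tag{5.2}$$

$$|\tau_k(L)|\lesssim R\,2^{-\alpha(1-\theta)k}. \tag{5.3}$$

**Proof.** The vectors $\xi_i\otimes v$ form an orthonormal basis of $Y_k\oplus Y_{k+1}$. Computing traces in this basis and using (4.5), we find

$$2^{-k}\sum_{i=1}^3\sum_e\sum_v\langle\pi_0Sev,D\xi_i\otimes v\rangle=\begin{cases}\tau_k(S),&D=\Gamma,\\ \tau_{k+1}(S)-\tau_k(S),&D=\Delta,\end{cases} \tag{5.4}$$

where $e$ runs over the edges of type $(k,i)$. By the definition of $\pi_\sigma$,

$$2^{-k}\sum_v\langle\pi_\sigma Sev,D\xi_i\otimes v\rangle=\sum_{u\text{ on side }\sigma}2^{-k}\sum_v\int_X(Sev)(g_u^Dv). \tag{5.5}$$

Each inner sum on the right is the trace of a bilinear form on $Y_k$. We may therefore choose the orthonormal basis separately for each triple $(i,e,u)$. Only $O(T_k^2)$ triples contribute.

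To prove (5.1), take $S=\mathrm{Id}-L$ and $D=\Gamma$. For a unit vector $v$, (1.2), (3.1) and (4.6) give $\|Sev\|_p\lesssim\varepsilon2^{\beta k}$, while (4.2) gives $\|g_u^\Gamma v\|_\infty\lesssim2^{k/2}$. Hölder's inequality yields (5.1).

Next, for the vectors of any basis supplied by Lemma 4.3, (3.1) and (4.6) imply

$$\|ev\|_\theta\lesssim2^{(\beta\theta-\mu(1-\theta))k}=2^{(\alpha\theta-\mu)k}. \tag{5.6}$$

To prove (5.3), take $S=L$ and $D=\Gamma$, and use one such basis for each edge. By (4.3) and (1.2),

$$\Big|\int_X(Lev)(g_u^\Gamma v)\Big|\lesssim2^{-\beta k}\|Lev\|_K\lesssim R\,2^{(\alpha\theta-\mu-\beta)k}=R\,2^{-\alpha(1-\theta)k}.$$

To prove (5.2), take $S=\mathrm{Id}-L$ and $D=\Delta$. In the terms of (5.4) that belong to edges of side $0$, replace $\pi_0$ by $\pi_1$. Since $(\pi_0-\pi_1)ev=0$, (4.4) and (4.6) show that each term changes by

$$|\langle(\pi_0-\pi_1)Lev,\Delta\xi_i\otimes v\rangle|\le\|Lev\|_K/W_k\lesssim2^{-k}R/w_k.$$

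After this replacement, (5.5) pairs every edge only with blocks on the opposite side. For each pair use the basis from Lemma 4.3. Then (5.6) gives

$$\Big|\int_X(Sev)(g_u^\Delta v)\Big|\le\varepsilon\|ev\|_\theta\|g_u^\Delta v\|_{p'}\lesssim\varepsilon\,2^{(\alpha\theta-\mu-\nu)k}.$$

Since $\mu+\nu=\alpha\kappa$, this proves (5.2). □

**Proof of Theorem 1.1(b), (c) and Proposition 1.1.** For (c) and the proposition, fix any $\eta$. Put $G(R)=\min\{\ln\ln R,\eta(R)^{-1/2}\}$. Choose $w_k$ to increase so fast that $G(w_k)\ge2^{(\beta+1)(k+1)}$. Let $k_0=k_0(R)$ be the least $k\ge2$ with $w_k\ge R$. Then $k_0\to\infty$ as $R\to\infty$, and for large $R$,

$$2^{(\beta+1)k_0}\le G(w_{k_0-1})\le G(R).$$

Apply (5.1) at level $k_0$ and (5.2) at levels $k_0,\dots,k-1$. The last terms in (5.2) contribute at most $C\sum_{j\ge k_0}j^A2^{-j}$, which is below $1/4$ for large $R$. Hence for large $R$, every $L$ satisfying (1.2) and every $k\ge k_0$,

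$$\frac34\le|\tau_k(L)|+C\varepsilon\Big\{G(R)+\sum_{j=1}^kT_j^A2^{\alpha(\theta-\kappa)j}\Big\}. \tag{5.7}$$

Now take the least $k\ge2$ for which the bound in (5.3), including its factor $CT_k^A$, is at most $1/4$. For large $R$ we have $k\asymp\ln R$, $k\ge k_0$ and $2^{\alpha(1-\theta)k}\le CRT_k^A$. Therefore

$$I_\theta^{\rm lin}(R)\ge c\Big\{G(R)+\sum_{j=1}^kT_j^A2^{\alpha(\theta-\kappa)j}\Big\}^{-1}. \tag{5.8}$$

For (b), choose $T_k=k$, so that (5.8) holds for all $p$. If $\theta<\kappa$, the sum is bounded, and the right side is at least $c\,\eta(R)^{1/2}\ge\eta(R)$ for large $R$. If $\theta\ge\kappa$, the expression in braces is at most $R^{(\theta-\kappa)/(1-\theta)}$ times a power of $\ln R$.

For (c), choose $T_k=1$. When $\theta>\kappa$ the sum is geometric, and the expression in braces is $O(R^{(\theta-\kappa)/(1-\theta)})$.

For Proposition 1.1, use the latter kernel with $n=s=1$ and $p=\infty$, so that $\kappa=1/2$. Parts (a) and (c) settle $\theta=2/3$, and (5.8) settles $\theta=1/3$. □

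**Proof of Theorem 2.1(b).** Use the kernel above with $T_k=1$, and let $p=\infty$. Then $\alpha(\theta-\kappa)=s_2/n$. Let $f_{\mathbf z}=\sum_iy_ig_i$ be a linear kernel machine with risk $\varepsilon$. Taking $f_\rho=0$ and averaging over the signs, we obtain

$$\mathbb E\|g_i\|_K\le e^m,\qquad\mathbb E\sum_i\|g_i\|_2^2\le\varepsilon^2.$$

Thus $La:=\mathbb E\sum_ia(x_i)g_i$ defines a linear operator into $\mathcal H_K$. Since $Lf_\rho=\mathbb Ef_{\mathbf z}$, it satisfies (1.2) with $R=e^m$.

The traces of $L$ can now be bounded by the variance. We have $\|\iota v\|_2^2=2|v|^2$ and $|(\pi_0g)_k|\le C\|g\|_2$. By the Cauchy–Schwarz inequality,

$$|\tau_k(L)|=2^{-k}\Big|\mathbb E\sum_{i,v}(\iota v)(x_i)\langle\pi_0g_i,v\rangle\Big|\le C\varepsilon\sqrt{m2^{-k}}.$$

Insert this in (5.7), and note that $G(e^m)\le\ln m$. For large $m$ and $k\ge k_0(e^m)$,

$$1\le C\varepsilon\Big\{\sqrt{m2^{-k}}+\ln m+\sum_{j=1}^k2^{js_2/n}\Big\}.$$

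Take $2^k\asymp m^{n/(2s_2+n)}$ if $s_2>0$, and $2^k\asymp m$ otherwise. Both choices are allowed because $2^{k_0}\le\ln m$. They give the stated bounds. □

## 6. Convolution Kernels

For a convolution kernel on the torus $\mathbb T^n$, cutting off high frequencies does not increase the norm of $\mathcal H_K$. This rules out the behavior in Theorem 1.1(b) when $p\ne2$. Kernels of order $s$ on $\mathbb T^n$ are defined as before.

**Proposition 6.1.** *Let $K(x,t)=k(x-t)$ have order $s>n/2$ on $\mathbb T^n$, and let $B=L^p(\mathbb T^n)$, $1\le p\le\infty$. Then for $0<\theta<1$,*

$$I_\theta^{\rm lin}(R)=O\big(R^{-\frac{\theta-\kappa'}{1-\theta}}\big),\qquad\kappa':=\frac{\theta(\mu+\nu)}{\theta(\beta-\nu)+\mu+\nu}.$$

*For $p\ne2$ we have $\kappa'<\min\{\theta,\kappa\}$.*

**Proof.** The de la Vallée Poussin operators $V_M$ are uniformly bounded on $L^p$ and on $\mathcal H_K$. They also satisfy $\|b-V_Mb\|_p\le CM^{-n(\beta-\nu)}\|b\|_K$. Hence

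$$\|a-V_Ma\|_p\le CM^{-n\theta(\beta-\nu)}\|a\|_\theta. \tag{6.1}$$

Consider the couple formed by the trigonometric polynomials of degree at most $2M$ in each variable, with the norms $\|\cdot\|_p$ and $\|\cdot\|_K$. The operators $V_M$ map $B_\theta$ into its interpolation space with uniformly bounded norms. By Nikolskii's inequality, Lemma 3.1 applies to this couple with $\Lambda=CM^{n(\mu+\nu)}$. Composing the resulting operator with $V_M$ gives

$$I_\theta^{\rm lin}(R)\le C\big(M^{-n\theta(\beta-\nu)}+M^{n(\mu+\nu)}R^{-\theta/(1-\theta)}\big).$$

Choose $M$ to balance the two terms. □

A smaller loss in the exponent already occurs for the periodic Sobolev kernel.

**Example 6.1.** Let $B=C(\mathbb T^n)$ and $\mathcal H=H^s(\mathbb T^n)$, $s>n/2$. Then for $0<\theta<1$ and large $R$,

$$I_\theta^{\rm lin}(R)\asymp R^{-\frac{\theta}{1-\theta}\left(1-\frac n{2s}\right)}.$$

**Proof.** We have $\|V_Ma\|_{H^s}\le CM^s\mathcal K(a,M^{-s})\le CM^{s(1-\theta)}\|a\|_\theta$. Together with (6.1), this gives the upper bound.

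Conversely, let $L$ satisfy (1.2). Let $\phi$ run over the $N\asymp M^n$ real orthonormal trigonometric functions with frequencies of length between $M$ and $2M$. By (3.1), $|\langle L\phi,\phi\rangle_{L^2}|\le CRM^{-s(1-\theta)}$. This is at most $1/2$ for a suitable $M\asymp R^{1/(s(1-\theta))}$. The functions $a_t=\sum_\phi\phi(t)\phi$ satisfy $\|a_t\|_\theta\le CNM^{\theta(s-n/2)}$, again by (3.1). Therefore

$$\frac N2\le\sum_\phi\big(1-\langle L\phi,\phi\rangle_{L^2}\big)=\int_{\mathbb T^n}(a_t-La_t)(t)\,dt\le C\varepsilon NM^{\theta(s-n/2)},$$

which gives the lower bound. □
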